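# The Exact Phase Transition of Blind Demixing and Super-resolution via Thin Vectorized Hankel Lift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple vectorized Hankel lift separates $K$ point source signals with unknown point spread functions by minimizing a sum of nuclear norms. We ask how the number $n$ of samples it needs depends on the shape of the Hankel matrices and on differences between users. Let user $k$ have $r_k$ separated sources and a random subspace of dimension $s_k$. For large subspaces, we prove that a lift with few block rows has a sharp phase transition at $n=\sum_k(s_k+s_{\max})r_k$. Weighting the nuclear norms moves the transition to $2\sum_k s_kr_k$, which is optimal over shapes and weights in this regime. For identical users the threshold is $2Ksr$, with no logarithmic factor, whereas the customary balanced lift fails below $3.25Ksr$.

## I. Introduction

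A receiver shared by radar and communication users observes a sum of point source signals, each blurred by an unknown waveform [3]. Wang, Chen, Fan, Zhao and Yu [1] proposed to separate them by the multiple vectorized Hankel lift (MVHL), which extends the single-user program of [2]. Two simplifications are presented in these papers as costing no generality. In [2] the lift has as many block rows as columns, and in [1] all users have the same dimensions. We ask what these choices cost.

The available guarantees are too coarse to tell. The theorem of [1] states that $n\gtrsim Ksr\log(sn)$ samples suffice, up to coherence factors. Its golfing argument uses batches of size at least $K\sqrt{nsr}\log(sn)$, which makes $n$ quadratic in $K$. The later account [4, Remark III.4] lists $K^2sr\log^4(sn)$ for the nuclear norm program and $Ksr\log^2(sn)$ for atomic norm minimization (see also [5]). The nonconvex guarantees in [4], [6] need order $K^2s^2r^2$ samples, up to logarithms. All of these are sufficient conditions with unspecified constants. The Gaussian theory of phase transitions [9] does not apply, because each measurement sees only one column of each unknown matrix.

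In this paper we find the exact threshold of MVHL for thin lifts, together with a converse for other shapes. Both simplifications turn out to matter. For identical users, the balanced lift needs at least 62% more samples than a thin one. For unequal users, the unweighted objective charges every source for the largest subspace in the system, which can cost a power of $n$.

Some features of the answer have precedents. The largest subspace dimension appears in a sufficient condition for blind deconvolution and demixing [7]. The constant 2 occurs for long sparse blocks under Gaussian measurements [10], and our optimal weights are those of the group lasso [11]. For Hankel completion in forecasting, by contrast, the square shape is favored [8].

## II. Problem formulation and proposed method

### A. Problem Formulation

We use the model of [1]. User $k$ has $r_k\ge1$ sources, with locations $\tau_{k,\ell}\in[0,1)$ and amplitudes $d_{k,\ell}\ne0$. Its sampled point spread function is $B_kh_k$. The matrix $B_k\in\mathbb C^{n\times s_k}$ is known and has rows $b_{k,j}^*$, and $h_k$ is an unknown unit vector.

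Put $\zeta_{k,\ell}=e^{-2\pi\imath\tau_{k,\ell}}$. The target $X_k^\natural\in\mathbb C^{s_k\times n}$ has columns $h_k\sum_\ell d_{k,\ell}\zeta_{k,\ell}^{\,j}$ for $0\le j<n$. Writing $x_j$ for column $j$ of $X$, the data are

$$y=\sum_{k=1}^K\mathcal A_k(X_k^\natural),\qquad \mathcal A_k(X)[j]=b_{k,j}^*x_j. \tag{2.1}$$

The adjoint $\mathcal A_k^*\lambda$ has columns $\lambda_jb_{k,j}$.

### B. Proposed Method

Let $n_1+n_2=n+1$. The lift $\mathcal H(X)$ has the vector $x_{a+i}$ in block position $(a,i)$, for $0\le a<n_1$ and $0\le i<n_2$. Let $w_j$ be the number of occurrences of $x_j$, and put $u_j=w_j/n_1$. Then $0<u_j\le1$ and $\sum_ju_j=n_2$. We call the lift *balanced* if $n_1/n\to1/2$ and *thin* if $n_1/n\to0$.

For weights $\alpha_k>0$, consider

$$\min_{\{X_k\}}\ \sum_k\alpha_k\|\mathcal H(X_k)\|_*\quad\text{s.t.}\quad\sum_k\mathcal A_k(X_k)=y. \tag{2.2}$$

A common factor in the weights is immaterial, so we normalize them by $\max_ks_k/\alpha_k^2=1$. The program of [1] then corresponds to $\alpha_k^2=s_{\max}$. Define

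$$N=\sum_ks_kr_k,\qquad N_\alpha=\sum_k\alpha_k^2r_k\ \ge N.$$

We propose $\alpha_k=\sqrt{s_k}$ with a thin lift, for example $n_1=\lceil n/\log n\rceil$. Neither choice requires knowledge of the sources.

## III. Main results

We consider a sequence of problems with $n\to\infty$. The signals are deterministic, and all parameters, including $K$, may depend on $n$. *With high probability* means with probability at least $1-n^{-D}$, for every fixed $D$ and all large $n$.

**Assumption 3.1.** The entries of $B_1,\dots,B_K$ are independent. Each satisfies $\mathbb Eb=0$, $\mathbb E|b|^2=1$ and $|b|^2\le\mu_0=n^{o(1)}$.

**Remark 3.1.** Random signs and random phases qualify. So do Gaussian entries, after conditioning on $|b|\le\log n$ and rescaling. Rows of a Fourier matrix are not covered. Centering is absent from [1], but some such condition is necessary: if $s_k=1$ and $b\equiv1$, users can be exchanged without changing $y$.

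**Assumption 3.2.** For a fixed $\delta\in(0,1)$:

1. $r:=\max_kr_k=n^{o(1)}$, and sources of the same user have wrap-around distance at least $n^{\delta-1}$.
2. $\alpha_k^2\ge n^\delta$ for all $k$, and $n\ge\delta N_\alpha$.
3. $n_1\ge n^{1-o(1)}$ and $n_2\ge\delta n$.

**Remark 3.2.** The amplitudes and the vectors $h_k$ are arbitrary, and different users may share locations. The first part of item 2 means $s_{\max}\ge n^\delta$ for equal weights, and $s_{\min}\ge n^\delta$ for $\alpha_k=\sqrt{s_k}$. Its second part only excludes sample sizes far below the threshold. Item 2 implies

$$R:=\sum_kr_k=O(n^{1-\delta}).$$

By a union bound, uniformly random locations therefore meet the separation condition, with $\delta/2$ in place of $\delta$, with probability tending to one.

Both assumptions are in force from now on, and $\varepsilon>0$ is fixed. The two theorems are proved in Section V.

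**Theorem 3.1 (recovery).** Suppose that $\gamma:=n_1/n_2\le1$ and

$$n_2\ge(1+\varepsilon)\left[N+(1+12\sqrt\gamma)^2N_\alpha\right]. \tag{3.1}$$

Then, with high probability, $\{X_k^\natural\}$ is the unique solution of (2.2).

**Theorem 3.2 (failure).** Suppose that

$$\sum_{j=0}^{n-1}\frac{u_j}{N_\alpha+Nu_j}\le1-\varepsilon. \tag{3.2}$$

Then, with high probability, $\{X_k^\natural\}$ is not a solution of (2.2).

**Corollary 3.3 (sharp threshold).** With high probability, every shape fails if $n\le(1-\varepsilon)(N+N_\alpha)$, and a thin lift succeeds if $n\ge(1+\varepsilon)(N+N_\alpha)$.

*Proof.* Since $u_j\le1$, the sum in (3.2) is at most $n/(N+N_\alpha)$. For a thin lift, $\gamma\to0$ and $n_2/n\to1$, so (3.1) eventually holds with $\varepsilon/2$. ∎

## IV. Numerical Consequences

The numbers in this section are evaluations of the theorems. No simulations are reported.

### A. Cost of the Balanced Lift

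Suppose $N_\alpha=N$. This holds for the proposed weights, and for the program of [1] with identical users, where $N=Ksr$. If $n_1/n\to\vartheta\le1/2$, the sequence $u_j$ consists of two linear ramps and a plateau. Hence

$$\frac1n\sum_j\frac{u_j}{1+u_j}\to\frac{1-2\vartheta}2+2\vartheta\int_0^1\frac{x\,dx}{1+x}=\frac12-(2\ln2-1)\vartheta.$$

Theorem 3.2 gives the following bounds.

| $\vartheta$ | $0$ | $0.1$ | $0.25$ | $0.5$ |
|---|---|---|---|---|
| Failure for $n/N$ below | $2$ (sharp) | $2.16$ | $2.47$ | $1/(1-\ln2)=3.258\ldots$ |

For $\vartheta>1/2$, every $u_j$ is smaller than in the balanced case, so the last bound still applies. Thus only thin lifts attain the constant 2.

### B. Cost of Equal Weights

For a thin lift, the threshold of the program of [1] is $\sum_k(s_k+s_{\max})r_k$. Since $N_\alpha\ge N$, the best threshold over all weights is $2\sum_ks_kr_k$, attained by $\alpha_k=\sqrt{s_k}$.

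For example, take one user with $s_1=m^2$ and $m$ further users with $s_k=m$, all with one source. The threshold is $(1+o(1))m^3$ with equal weights and $4m^2$ with the proposed weights.

## V. Proofs of Main Results

Recovery is proved with a weighted least squares certificate, in the tradition of [12]. Its dependence on the matrices $B_k$ is handled by the leave-one-out method of random matrix theory [14]. The same least squares problem bounds the energy of every possible certificate from below, which gives the converse.

Following [17], write $F\prec a$ or $F=O_\prec(a)$ if, for every $\varepsilon'>0$, we have $|F|\le n^{\varepsilon'}a$ with high probability, uniformly in indices and deterministic parameters. Thus $r,\mu_0,n/n_1\prec1$. Polynomially many such bounds hold simultaneously. They also pass to fixed moments, because every variable we average is bounded by a power of $n$.

Inner products are conjugate-linear in the first argument. We drop $k$ when one user is considered, and put $\eta_\ell=\bar\zeta_\ell$. If a sequence $\phi_j$ has supremum and total variation $O(1)$, summation by parts gives

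$$\sum_j\phi_j(\zeta_\ell\eta_{\ell'})^j=O(n^{1-\delta})\qquad(\ell\ne\ell'). \tag{5.1}$$

In particular, for $m\ge n^{1-o(1)}$, the Vandermonde matrix $\Lambda_m=(\eta_\ell^{\,i})_{0\le i<m,\,\ell}$ satisfies

$$\|m^{-1}\Lambda_m^*\Lambda_m-I\|\prec n^{-\delta}. \tag{5.2}$$

### A. Deterministic Optimality Condition

Let $\mathcal H(X_k^\natural)=U_k\Sigma_kV_k^*$ be the compact singular value decomposition, and let $T_k=\{U_kA^*+BV_k^*\}$ be the tangent space. The columns of $V_k$ span the range of $\Lambda_{n_2}$, and those of $U_k$ span the range of $\bar\Lambda_{n_1}\otimes h_k$.

Put $\tilde\jmath=(j-\frac{n-1}2)/n$. Let $\mathcal T_k$ be the space of matrices with columns

$$\sum_\ell\left(q_{k,\ell}+e_{k,\ell}\,\tilde\jmath\,h_k\right)\zeta_{k,\ell}^{\,j},\qquad q_{k,\ell}\in\mathbb C^{s_k},\ e_{k,\ell}\in\mathbb C, \tag{5.3}$$

and let $\mathcal T=\bigoplus_k\mathcal T_k$. Substituting $j=a+i$ shows that $\mathcal H(\mathcal T_k)\subset T_k$.

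Fix $J_k\in\mathbb C^{(s_k-1)\times s_k}$ with orthonormal rows and $J_kh_k=0$. For a block matrix $Y$, let $Y^\parallel$ and $Y^\perp$ be obtained by applying $h_k^*$ and $J_k$ to each block.

**Theorem 5.1.** Let $\gamma\le1$, let $n$ be large, and suppose the measurement map is injective on $\mathcal T$. Suppose there are $\lambda\in\mathbb C^n$ and matrices $Y_k$ such that, for every $k$,

$$\mathcal H^*(\alpha_kU_kV_k^*+Y_k)=\mathcal A_k^*\lambda,\qquad\mathcal H^*Y_k\perp\mathcal T_k, \tag{5.4}$$

$$\|Y_k^\perp\|+\frac{7.2}{\sqrt{n_2}}\|Y_k^\perp\Lambda_{n_2}\|+\frac{81}\gamma\|Y_k^\parallel\|<\alpha_k. \tag{5.5}$$

Then $\{X_k^\natural\}$ is the unique solution of (2.2).

The proof moves $Y_k$ into $T_k^\perp$ without changing $\mathcal H^*Y_k$. Identify a block matrix with the polynomial $Y(x,y)=\sum_{a,i}Y_{a,i}x^ay^i$. Then $\mathcal H^*Y$ lists the coefficients of $Y(x,x)$.

**Lemma 5.2.** Suppose $Y(\eta_\ell,\eta_\ell)=0$ for all $\ell$. There are scalar polynomials $\phi_\ell$ such that

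$$W(x,y)=Y(x,y)-(x-y)\sum_\ell\frac{Y(x,\eta_\ell)}{x-\eta_\ell}\,\phi_\ell(y)$$

represents a matrix of the same size, satisfies $W(x,\eta_\ell)\equiv0$ for all $\ell$, and obeys

$$\|W-Y\|\le(\sqrt2+o(1))\Big(1+\frac{4n_1}{n_2}\Big)\frac{\|Y\Lambda_{n_2}\|}{\sqrt{n_2}}.$$

The statement also holds with $n_1$ and $n_2$ exchanged.

*Proof.* Let $m=\lfloor n_2/2\rfloor$. The rows of the pseudoinverse $\Lambda_m^+$ define polynomials $\phi_\ell^0$ with $\phi_\ell^0(\eta_{\ell'})=\mathbf 1_{\ell=\ell'}$. Set

$$\phi_\ell(y)=\phi_\ell^0(y)\cdot\frac1m\sum_{i<m}(y/\eta_\ell)^i.$$

These polynomials have the same values at the nodes and have degree at most $n_2-2$. This proves the first two claims.

Let $F$ and $F'$ have as rows the coefficients of $\phi_\ell$ and of

$$(y-\eta_\ell)\phi_\ell(y)=\frac{\eta_\ell}m\big((y/\eta_\ell)^m-1\big)\phi_\ell^0(y).$$

Shifting columns and multiplying rows by phases preserve the spectral norm. So $\|F\|\le\|\Lambda_m^+\|$ and $\|F'\|\le2\|\Lambda_m^+\|/m$.

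The columns of $P=Y\Lambda_{n_2}$ represent $Y(x,\eta_\ell)$. The quotients by $x-\eta_\ell$ have coefficients $Q_{a,\ell}=\sum_{i\ge1}P_{a+i,\ell}\eta_\ell^{i-1}$, so $\|Q\|\le n_1\|P\|$. Writing $x-y=(x-\eta_\ell)-(y-\eta_\ell)$ gives $Y-W=PF-QF'$. The bound follows from (5.2). ∎

*Proof of Theorem 5.1.* The condition $\mathcal H^*Y\perp\mathcal T_k$ says that $Y^\perp(x,x)$ vanishes at each $\eta_\ell$ and that $Y^\parallel(x,x)$ vanishes there to second order. The condition $W\in T_k^\perp$ says that $W(x,\eta_\ell)\equiv0$ and $W^\parallel(\eta_\ell,y)\equiv0$.

Apply Lemma 5.2 to $Y^\perp$ to obtain $W^\perp$, and to $Y^\parallel$ to obtain $W_1$. Then apply it to the transpose of $W_1$, and transpose back, to obtain $W^\parallel$.

The last step preserves vanishing at $y=\eta_{\ell'}$, because each quotient $W_1(\eta_\ell,y)/(y-\eta_\ell)$ vanishes there. This is immediate for $\ell'\ne\ell$. For $\ell'=\ell$, its value is

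$$\partial_yW_1(\eta_\ell,\eta_\ell)=\frac d{dx}W_1(x,x)\Big|_{x=\eta_\ell}-\partial_xW_1(\eta_\ell,\eta_\ell)=0.$$

We have thus built $W_k\in T_k^\perp$ with $\mathcal H^*W_k=\mathcal H^*Y_k$. Since $\|W_1\|\le9\|Y^\parallel\|$ and $\|W^\parallel\|\le9\|W_1\|/\gamma$, the norm of $W_k$ is at most the left side of (5.5).

Let $\{Z_k\}$ lie in the kernel of the measurement map. By (5.4) and the subgradient inequality, adding it to $\{X_k^\natural\}$ raises the objective by at least

$$\sum_k(\alpha_k-\|W_k\|)\,\|\mathcal P_{T_k^\perp}\mathcal H(Z_k)\|_*.$$

If this is zero, then $\mathcal H(Z_k)\in T_k$ for all $k$. As $\mathcal H^*$ is onto, the construction above shows that $\mathcal T_k^\perp\subset\mathcal H^*(T_k^\perp)$. Hence $Z_k\in\mathcal T_k$, and injectivity gives $Z_k=0$ for all $k$. ∎

### B. Construction of Dual Certificate

The following setting serves both theorems. Let $\theta_j\in(0,1]$ be symmetric under $j\mapsto n-1-j$, with total variation $O(1)$ and $\Theta:=\sum_j\theta_j\gtrsim n$. Let $\mathcal T'$ be one of the following spaces:

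- the whole of $\mathcal T$, in which case $N':=N$;
- the subspace given by $e_{k,\ell}=0$ and $q_{k,\ell}\in\mathcal S_k$, for fixed subspaces $\mathcal S_k\ni h_k$, in which case $N':=\sum_kr_k\dim\mathcal S_k$.

Put $S=\sum_ks_k=O(n)$, and let $L_j:\mathcal T'\to\mathbb C^S$ stack the $j$-th columns of all users. Give $\mathcal T'$ the norm $\|Z\|_\theta^2=\sum_j\theta_j\|L_jZ\|^2$. Norms and adjoints on $\mathcal T'$ refer to this inner product, so $\sum_j\theta_jL_j^*L_j=I$.

Let $q(Z)$ and $e(Z)$ collect the coefficients in (5.3). Define $X^\sharp\in\mathcal T'$ by

$$e=0,\qquad q_{k,\ell}=\frac{\alpha_k}{\sqrt{n_1n_2}}\frac{d_{k,\ell}}{|d_{k,\ell}|}h_k.$$

The next two lemmas are proved in Section V-E.

**Lemma 5.3.** We have $\dot\Theta:=\sum_j\theta_j\tilde\jmath^{\,2}\gtrsim n$. Uniformly in $Z$ and in all indices,

$$\|Z\|_\theta^2=(1+o(1))\big(\Theta\|q(Z)\|^2+\dot\Theta\|e(Z)\|^2\big), \tag{5.6}$$

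$$\|L_j\|\prec n^{-1/2},\qquad\|L_j\|_F^2=N'/\Theta+o(1), \tag{5.7}$$

$$\sum_{a<n_1}\|L_{a+i}Z\|^2\le(1+o(1))\,n_1\big(\|q(Z)\|+\|e(Z)\|\big)^2, \tag{5.8}$$

$$\|\mathcal H(X_k^\sharp)-\alpha_kU_kV_k^*\|_F\prec\alpha_kn^{-\delta/2}. \tag{5.9}$$

Let $\beta_j\in\mathbb C^S$ stack the vectors $b_{k,j}$, and set

$$m_j=L_j^*\beta_j,\qquad\rho_j=\theta_j\|L_j\|_F^2,\qquad\omega_j=\frac1{1-\rho_j},\qquad\Phi=\sum_j\theta_j\omega_jm_jm_j^*.$$

The factors $\omega_j$ remove the bias of $\Phi^{-1}$. The same correction is used for random row sampling in [13].

Put $G=\Phi^{-1}$ if $\Phi\succeq I/100$, and $G=0$ otherwise. For a deterministic $c\in\mathcal T'$, define

$$z=Gc,\qquad\nu_j=\omega_jm_j^*z,\qquad v_j=\mathbb E|\nu_j|^2,\qquad\bar v=\max_{i<n_2}\sum_{a<n_1}v_{a+i}.$$

**Lemma 5.4.** Suppose $\max_j\rho_j\le2/3$.

(a) With high probability, $\Phi\succeq I/100$.

(b) For deterministic $x\in\mathcal T'$, we have $x^*(G-I)c\prec n^{-1/2}\|x\|\|c\|$.

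(c) We have

$$v_j=\mathbb E\|L_jz\|^2+O_\prec(n^{-3/2}\|c\|^2),\qquad\mathbb E\|z\|^2\le\frac{(1+o(1))\|c\|^2}{1-\max_j\rho_j}.$$

(d) Let $J\in\mathbb C^{p\times S}$ be deterministic with orthonormal rows, and let $\Xi$ have columns $\xi_j=J(\nu_j\beta_j-L_jz)$. For deterministic $f,f'\in\mathbb C^n$ with entries of modulus at most one,

$$\langle\Xi f',\Xi f\rangle=p\sum_j\bar f_j'f_jv_j+O_\prec(\sqrt p\,\|c\|^2).$$

**Corollary 5.5.** In the setting of (d), $\|\mathcal H(\Xi)\|^2\le p\bar v+O_\prec(\sqrt p\,\|c\|^2)$.

*Proof.* Let $\Gamma=\Xi^*\Xi-p\operatorname{diag}(v_j)$. By (d), its entries $\hat\Gamma_{\ell\ell'}$ in the unitary Fourier basis are $O_\prec(\sqrt p\|c\|^2/n)$. The matrix

$$\mathcal H(\Xi)^*\mathcal H(\Xi)-p\operatorname{diag}\Big(\sum_{a<n_1}v_{a+i}\Big)_i$$

is a principal submatrix of $(\sum_{a<n_1}\Gamma_{a+i,a+i'})_{i,i'}$, with indices taken modulo $n$. The Fourier entries of the latter have modulus

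$$|\hat\Gamma_{\ell\ell'}|\cdot\Big|\sum_{a<n_1}e^{2\pi\imath a(\ell-\ell')/n}\Big|.$$

The second factor has row sums $O(n\log n)$, so the Schur test gives the claim. ∎

To construct the certificate for Theorem 3.1, take $\theta_j=u_j$ and $\mathcal T'=\mathcal T$. Then $\Theta=n_2$ and $n_1\|Z\|_\theta^2=\sum_k\|\mathcal H(Z_k)\|_F^2$. By (3.1) and (5.7),

$$\rho_j\le N/n_2+o(1)\le2/3.$$

Choose $c=(c_k)$ so that $\mathcal H(c_k)$ is the orthogonal projection of $\alpha_kU_kV_k^*$ onto $\mathcal H(\mathcal T_k)$. The certificate is

$$\lambda_j=w_j\nu_j,\qquad Y_k=\mathcal H\big((\nu_jb_{k,j})_j\big)-\alpha_kU_kV_k^*.$$

### C. Validating the Dual Certificate and Completing the Proof of Theorem 3.1

Injectivity on $\mathcal T$ follows from Lemma 5.4(a). The first part of (5.4) holds by construction. The equation $\Phi z=c$ reads $\sum_j\lambda_jm_j=n_1c$. Pairing it with $Z\in\mathcal T$ gives

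$$\sum_k\langle Z_k,\mathcal A_k^*\lambda\rangle=\sum_k\alpha_k\langle\mathcal H(Z_k),U_kV_k^*\rangle,$$

which is the second part. It remains to verify (5.5).

**1) The variance.** Since $X^\sharp\in\mathcal T$, estimate (5.9) and the definition of $c$ give

$$\|\mathcal H(c_k)-\alpha_kU_kV_k^*\|_F+\|\mathcal H(c_k-X_k^\sharp)\|_F\prec\alpha_kn^{-\delta/2}. \tag{5.10}$$

Therefore $\|c\|^2=(1+o(1))N_\alpha/n_1\prec1$.

By (5.6), each scalar coefficient in (5.3), in any fixed orthonormal basis of $\mathbb C^{s_k}$, is a linear functional of norm $O(n^{-1/2})$. Lemma 5.4(b) then shows that

$$\text{each scalar coefficient of }z-c\text{ is }O_\prec(\|c\|/n). \tag{5.11}$$

There are $R=O(n^{1-\delta})$ coefficients $e_{k,\ell}$, and $e(X^\sharp)=0$. Hence (5.10) and (5.11) yield $\mathbb E\|e(z)\|^2=o(\|c\|^2/n)$. Combining (5.6), (5.8) and Lemma 5.4(c), we obtain

$$\bar v\le(1+o(1))\frac{n_1}{n_2}\frac{\|c\|^2}{1-N/n_2}=(1+o(1))\frac{N_\alpha}{n_2-N}. \tag{5.12}$$

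**2) The component along $h$.** Take $J=h^*$, extended by zero on the other users. Then

$$Y^\parallel=\mathcal H(\Xi)+\mathcal H\big(h^*(z_k-c_k)\big)+\big(\mathcal H(c_k)-\alpha UV^*\big)^\parallel.$$

The first two terms have norm $O_\prec(1)$, by Corollary 5.5 and (5.11). Using (5.10) and $\alpha\ge n^{\delta/2}$, we get $\gamma^{-1}\|Y^\parallel\|\prec\alpha n^{-\delta/2}$.

**3) The component orthogonal to $h$.** Take $J=J_k$, again extended by zero, so that $p=s_k-1\le\alpha^2$. Now $Y^\perp=\mathcal H(\Xi)+\mathcal H(J_kz_k)$, and the second term vanishes on the orthogonal complement of the range of $V$. Corollary 5.5 and (5.2) give

$$\|Y^\perp\|\le\alpha(\sqrt{\bar v}+o(1))+(1+o(1))\frac{\|Y^\perp\Lambda_{n_2}\|}{\sqrt{n_2}}. \tag{5.13}$$

By (5.4), $\sum_ju_j\eta_\ell^{\,j}\nu_jJ_kb_{k,j}=0$. Block $(a,\ell)$ of $Y^\perp\Lambda_{n_2}$ therefore equals

$$\sum_j\chi_{a,j}\,\eta_\ell^{\,j-a}(\xi_j+J_kz_{k,j}),\qquad\chi_{a,j}=\mathbf 1_{a\le j<a+n_2}-u_j.$$

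The sequence $\chi_{a,\cdot}$ is bounded by one, has total variation $O(1)$, and sums to zero. It is supported on the first and last $n_1$ indices.

Consider first the contribution of $J_kz_{k,j}=\sum_{\ell'}J_kq_{k,\ell'}(z)\zeta_{\ell'}^{\,j}$. By (5.6), (5.10) and (5.11), $\|q_{k,\ell'}(z)\|\prec\alpha/n$. The term $\ell'=\ell$ cancels because $\chi_{a,\cdot}$ sums to zero. By (5.1), the others contribute $O_\prec(\alpha n^{-\delta})$ per block, hence $o(\alpha\sqrt{n_2})$ in Frobenius norm.

Let $P$ be the contribution of the $\xi_j$. Apply Lemma 5.4(d) to each entry of $P^*P$. Simultaneously for all unit vectors $x$,

$$\|Px\|^2=p\sum_jv_j\sum_a\chi_{a,j}^2\Big|\sum_\ell x_\ell\eta_\ell^{\,j-a}\Big|^2+O_\prec(n_1\sqrt p).$$

By (5.2) and the support of $\chi$, the main term is at most $(2+o(1))n_1p\bar v$. Consequently,

$$\frac{\|Y^\perp\Lambda_{n_2}\|}{\sqrt{n_2}}\le\alpha\big(\sqrt{2\gamma\bar v}+o(1)\big).$$

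Since $8.2\sqrt2<12$, this estimate, (5.13) and step 2 bound the left side of (5.5) by

$$\alpha\big[(1+12\sqrt\gamma)\sqrt{\bar v}+o(1)\big]\le\alpha\big[(1+\varepsilon)^{-1/2}+o(1)\big].$$

The last inequality uses (5.12) and (3.1). A union bound over the $K=O(n)$ users completes the proof. ∎

### D. Proof of Theorem 3.2

Put $t=N/N_\alpha\le1$ and $\theta_j=u_j/(1+tu_j)$. Then $\Theta\ge n_2/2$, and (3.2) says that

$$\Theta\le(1-\varepsilon)N_\alpha. \tag{5.14}$$

Take $\mathcal T'$ of the second kind, with $N'=t\Theta+o(n)$. This is possible because $t\Theta\le N$, while $N'$ can range from $R=o(n)$ to $N$ in steps of size at most $r$. By (5.7),

$$\rho_j=t\theta_j+o(1)\le2/3,\qquad\theta_j\omega_j=(1+o(1))u_j.$$

Define the deterministic vector $c\in\mathcal T'$ by

$$\langle Z,c\rangle_\theta=\sum_k\alpha_k\langle\mathcal H(Z_k),U_kV_k^*\rangle\qquad(Z\in\mathcal T').$$

Lemma 5.3 gives $\langle X^\sharp,c\rangle_\theta=(1+o(1))N_\alpha$ and $\|X^\sharp\|_\theta^2=(1+o(1))\Theta N_\alpha/(n_1n_2)$. By Cauchy–Schwarz and Lemma 5.4(b), with high probability,

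$$c^*Gc=(1+o(1))\|c\|^2\ge(1-o(1))\frac{n_1n_2N_\alpha}\Theta. \tag{5.15}$$

Suppose that $\{X_k^\natural\}$ solves (2.2). Then there are $\lambda$ and subgradients $Y_k$ with

$$\mathcal H^*Y_k=\mathcal A_k^*\lambda,\qquad\mathcal P_{T_k}Y_k=\alpha_kU_kV_k^*,\qquad\|Y_k\|\le\alpha_k.$$

The first two relations imply $\sum_j\lambda_jm_j=c$. Pairing this with $Gc$ and applying Cauchy–Schwarz gives

$$c^*Gc\le\sum_j\frac{|\lambda_j|^2}{\theta_j\omega_j}=(1+o(1))\,n_1\sum_j\frac{|\lambda_j|^2}{w_j}. \tag{5.16}$$

Now choose $k$ with $s_k=\alpha_k^2\ge n^\delta$. Hoeffding's inequality gives $\|b_{k,j}\|^2=(1+o(1))s_k$ for all $j$, with high probability. Since $\lambda_jb_{k,j}$ is a sum of $w_j$ blocks of $Y_k$,

$$\sum_j\frac{|\lambda_j|^2\|b_{k,j}\|^2}{w_j}\le\|Y_k\|_F^2\le n_2s_k. \tag{5.17}$$

Together, (5.15)–(5.17) give $\Theta\ge(1-o(1))N_\alpha$, which contradicts (5.14). ∎

**Remark 5.1.** Atomic norm minimization with the same weights does not beat the thin lift. If the true sources form an optimal atomic decomposition, there are dual polynomials $\sum_j\lambda_jb_{k,j}e^{2\pi\imath j\tau}$ that have norm at most $\alpha_k$ and equal $\alpha_kh_kd_{k,\ell}/|d_{k,\ell}|$ at $\tau_{k,\ell}$. Parseval's identity gives $\|\lambda\|^2\le1+o(1)$, which replaces (5.17). The proof above, applied to $\sqrt{n_1n_2}\,\lambda$ with $u_j\equiv1$, then rules out $n\le(1-\varepsilon)(N+N_\alpha)$.

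### E. Proofs of the Lemmas

*Proof of Lemma 5.3.* The bound on $\dot\Theta$ follows from $\theta_j\le1$ and $\Theta\gtrsim n$.

Expand $\|Z\|_\theta^2$. By (5.1), the terms with $\ell\ne\ell'$ contribute $O(rn^{1-\delta})(\|q\|^2+\|e\|^2)$. The term pairing $q_\ell$ with $e_\ell$ vanishes because $\sum_j\theta_j\tilde\jmath=0$. This proves (5.6).

In the coordinates $(\Theta^{1/2}q,\dot\Theta^{1/2}e)$, the squared spectral norm of $L_j$ is $O(r/n)$ and its squared Frobenius norm is $N'/\Theta+O(R/n)$. This gives (5.7). Applying (5.1) on a window, separately to the $q$ and $e$ parts, gives (5.8).

Estimate (5.9) is a relative perturbation bound for the polar factor, in the spirit of [16]. We prove it directly. Write $\mathcal H(X^\natural)=\tilde UD\tilde V^*$, where $\tilde V=\Lambda_{n_2}/\sqrt{n_2}$ and $D=\sqrt{n_1n_2}\operatorname{diag}|d_\ell|$. Then $\mathcal H(X^\sharp)=\alpha\tilde U\tilde V^*$. By (5.2), the singular values of $\tilde U$ and $\tilde V$ are $1+O_\prec(n^{-\delta})$.

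The same holds for $C=\tilde V^+VU^*\tilde U$, because $VU^*$ maps the range of $\tilde U$ isometrically onto that of $\tilde V$. Moreover,

$$CD=\tilde V^+V\Sigma V^*(\tilde V^+)^*$$

is positive definite, so $C$ has positive eigenvalues. These lie between its extreme singular values. Hence

$$\langle UV^*,\tilde U\tilde V^*\rangle=\operatorname{tr}(\tilde V^*\tilde VC)=r_k+O_\prec(n^{-\delta}).$$

Expanding $\|UV^*-\tilde U\tilde V^*\|_F^2$ proves (5.9). ∎

*Proof of Lemma 5.4.* By homogeneity, take $\|c\|=1$. We use two standard facts.

- If $x$ and $A$ are independent of $\beta_j$, then $x^*\beta_j\prec\|x\|$ and $\beta_j^*A\beta_j-\operatorname{tr}A\prec\|A\|_F$. These follow from Hoeffding's inequality and [14, Lemma B.26].
- If $F-F^{(j)}\prec a$ for each $j$, where $F^{(j)}$ does not depend on $\beta_j$, then $F-\mathbb EF\prec\sqrt n\,a$. This *martingale bound* is Burkholder's inequality for the Doob martingale of $F$.

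**Part (a).** We use the following case of the sharp matrix concentration theorem [15, Section 2.3.2].

> Let $X=X_0+\sum_iX_i$ be a Hermitian matrix of size $d$, with $X_0$ deterministic and the $X_i$ independent, centered and Hermitian. Suppose that $\|\mathbb E(X-X_0)^2\|\le1$, that $\|X_i\|\le\varrho$, and that the covariance matrix of the entries of $X$ has norm at most $\varrho^2$. With probability at least $1-2de^{-t}$, the spectrum of $X$ lies within
> $$C\big(\varrho^{1/2}\log^{3/4}d+\varrho t^{1/2}+\varrho^{1/3}t^{2/3}+\varrho t\big)$$
> of the spectrum of the semicircular model $X_{\rm free}$ with the same mean and covariance.

Let $M$ have rows $\sqrt{\theta_j}\,m_j^*$, possibly with one row deleted. It has $\sum_j\rho_j\le n$ columns, and

$$(1-o(1))I\preceq\mathbb EM^*M\preceq I,\qquad\mathbb EMM^*=\operatorname{diag}(\rho_j).$$

Apply the theorem to $X=\begin{pmatrix}I&M\\M^*&-I\end{pmatrix}$, with one summand for each entry of the $B_k$. We may take $\varrho\prec n^{-1/2}$ and $t=\log^2n$, so the error is $o(1)$.

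On Fock space, $M_{\rm free}=\sum_iA_i\otimes(l_i+l_i^*)$, where $l_i^*l_{i'}=\mathbf 1_{i=i'}$, $\sum A_i^*A_i=\mathbb EM^*M$ and $\sum A_iA_i^*=\mathbb EMM^*$. The operator $\sum A_i\otimes l_i$ is bounded below by $1-o(1)$, and $\|\sum A_i\otimes l_i^*\|\le\sqrt{2/3}$. So $M_{\rm free}$ is bounded below by $0.18$.

Taking a Schur complement shows that $X_{\rm free}$ has no spectrum in $(-\sqrt{1+0.18^2},1)$. Each eigenvalue $\sigma^2$ of $M^*M$ gives an eigenvalue $-\sqrt{1+\sigma^2}$ of $X$. Hence $M^*M\succeq I/100$ with high probability. As $\omega_j\ge1$, this proves (a), also when one term of $\Phi$ is omitted.

**Part (b).** Define $G_j$ in the same way as $G$, with term $j$ omitted, and put

$$\kappa_j=(1-\rho_j+\theta_jm_j^*G_jm_j)^{-1}\in(0,3].$$

With high probability, the Sherman–Morrison formula gives

$$G=G_j-\theta_j\kappa_jG_jm_jm_j^*G_j,\qquad\omega_jGm_j=\kappa_jG_jm_j. \tag{5.18}$$

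For deterministic unit vectors $x,x'$, it follows that $x^*(G-G_j)x'\prec1/n$. With $\bar G=\mathbb EG$, the martingale bound gives $x^*(G-\bar G)x'\prec n^{-1/2}$.

Since $\|L_jG_jL_j^*\|_F\prec n^{-1/2}$ and $\|L_j\|_F=O(1)$, we obtain

$$\kappa_j=\bar\kappa_j+O_\prec(n^{-1/2}),\qquad\bar\kappa_j^{-1}:=1+\theta_j\operatorname{tr}\big(L_j(\bar G-I)L_j^*\big)\in[1/3,101].$$

Next, $G\Phi=I$ and (5.18) give

$$x^*x'=\sum_j\theta_j\kappa_j(x^*G_jm_j)(m_j^*x').$$

Each summand is $O_\prec(1/n)$. Replace $\kappa_j$ by $\bar\kappa_j$, take expectations, and use $\|\mathbb EG_j-\bar G\|\prec1/n$. The result is

$$\|I-\bar G\Omega\|\prec n^{-1/2},\qquad\Omega=\sum_j\theta_j\bar\kappa_jL_j^*L_j.$$

The eigenvalues of $\Omega^{-1}$ lie between the smallest and largest $\bar\kappa_j^{-1}$. Also $|\bar\kappa_j^{-1}-1|\le\frac23\|\bar G-I\|$. Therefore

$$\|\bar G-I\|\le\tfrac23\|\bar G-I\|+O_\prec(n^{-1/2}).$$

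This proves (b), and shows that $\kappa_j=1+O_\prec(n^{-1/2})$.

**Part (c).** Put $z^{(j)}=G_jc$. By (5.18),

$$\nu_j=\kappa_jm_j^*z^{(j)}\prec n^{-1/2},\qquad z=z^{(j)}-\theta_j\nu_jG_jm_j.$$

As $\|m_j\|\prec1$, we have $\|L_j(z-z^{(j)})\|\prec1/n$. Averaging $|m_j^*z^{(j)}|^2$ over $\beta_j$ proves the first claim. The second follows from the first, from (b), and from the identities

$$\|z\|^2=\sum_j\theta_j\|L_jz\|^2,\qquad\sum_j\theta_j(1-\rho_j)|\nu_j|^2=c^*Gc.$$

**Part (d).** Rescale so that $|f_j|,|f_j'|\le n^{-1/2}$. The required error is then $O_\prec(\sqrt p/n)$. Write

$$\psi:=\Xi f=\Psi z,\qquad\Psi=\sum_jf_jJ(\omega_j\beta_jm_j^*-L_j).$$

The matrix Chernoff inequality gives $\|\sum\beta_j\beta_j^*\|\prec n$ and $\|\sum m_jm_j^*\|\prec1$. Hence $\|\Psi\|\prec1$, and the same holds for the sum $\Psi_j$ with term $j$ omitted. The vector $\psi^{(j)}=\Psi_jz^{(j)}$ does not depend on $\beta_j$, and

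$$\psi=\psi^{(j)}+f_j\xi_j-\theta_j\nu_j\Psi_jG_jm_j. \tag{5.19}$$

Let $\xi_j^0=J(\beta_j\beta_j^*-I)L_jz^{(j)}$. Its average over $\beta_j$ is zero, and

$$\xi_j-\xi_j^0=(\kappa_j-1)(m_j^*z^{(j)})J\beta_j+JL_j(z^{(j)}-z).$$

Thus, for any $x\in\mathbb C^p$ independent of $\beta_j$,

$$x^*\xi_j\prec\frac{\|x\|}{\sqrt n},\qquad x^*(\xi_j-\xi_j^0)\prec\frac{\|x\|}n,\qquad x^*(\psi-\psi^{(j)})\prec\frac{\|x\|}n. \tag{5.20}$$

For a deterministic unit $x$, the second bound controls $\mathbb Ex^*\psi$. The third controls its fluctuation, through the martingale bound. We conclude that

$$x^*\Psi Gc\prec n^{-1/2},\qquad x^*\Psi_jG_jc\prec n^{-1/2}, \tag{5.21}$$

uniformly in deterministic unit $x$ and $c$. Summing over coordinates gives $\|\psi^{(j)}\|\prec\sqrt{p/n}$ and $\|\psi-\psi^{(j)}\|\prec\sqrt p/n$.

Use primes for the objects built from $f'$. By (5.20) and $p=O(n)$,

$$\langle\psi',\psi\rangle-\langle\psi'^{(j)},\psi^{(j)}\rangle\prec\sqrt p\,n^{-3/2}+pn^{-2}\prec\sqrt p\,n^{-3/2}.$$

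So $\langle\psi',\psi\rangle$ is within $O_\prec(\sqrt p/n)$ of its mean. To compute the mean, insert (5.19) into $\sum_jf_j\langle\psi',\xi_j\rangle$:

$$\langle\psi',\psi\rangle=\sum_jf_j\langle\psi'^{(j)},\xi_j\rangle+\sum_j\bar f_j'f_j\|\xi_j\|^2-\sum_jf_j\theta_j\bar\nu_j\langle\Psi_j'G_jm_j,\xi_j\rangle.$$

In the mean of the first sum we may subtract $\xi_j^0$. By (5.20), what remains is $O_\prec(\sqrt p/n)$.

In the second sum, $\|J\beta_j\|^2=p+O_\prec(\sqrt p)$ gives $\|\xi_j\|^2=p|\nu_j|^2+O_\prec(\sqrt p/n)$. This yields the main term, with the required error.

For the third sum, consider $A=J^*\Psi_j'G_jL_j^*$. It has rank at most $p$, so $\|A\|_F\prec\sqrt{p/n}$. Its trace is the sum of $x^*\Psi_j'G_j(L_j^*J^*x)$ over the $p$ standard basis vectors $x$. Each $L_j^*J^*x$ is deterministic and has norm $O_\prec(n^{-1/2})$, so (5.21) gives $\operatorname{tr}A\prec p/n$. Consequently,

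$$\beta_j^*A\beta_j\prec\sqrt{p/n},\qquad\|\Psi_j'G_jm_j\|\prec\sqrt{p/n}.$$

Since $\nu_j$ and $\|L_jz\|$ are $O_\prec(n^{-1/2})$, we get $\langle\Psi_j'G_jm_j,\xi_j\rangle\prec\sqrt p/n$. Finally $f_j\bar\nu_j\prec1/n$, so the third sum is $O_\prec(\sqrt p/n)$. ∎

## VI. Conclusion

For separated sources and large random subspaces, weighted MVHL with a thin lift has the sharp threshold $\sum_k(s_k+\alpha_k^2)r_k$. Both the balanced shape and equal weights can waste samples, and both can be changed without knowing the sources.

The exact constant of the balanced lift is not determined here. For identical users the theorems place its threshold between $3.258Ksr$ and $340Ksr$, and the upper constant was not optimized. Bounded subspace dimensions, Fourier rows and separations of order $1/n$ are also outside the analysis.
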